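# Stochastic treatment choice with calibrated assignment probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the probabilities with which a stochastic rule assigns treatment can also be valid p-values for the sign of the conditional average treatment effect. We call such a rule calibrated. We work in the setting of Kitagawa, Lopez and Rowley (2022), supposing in addition that the first-best rule is linear in $d$ covariates. For $d\geq2$, no calibrated posterior distribution over linear rules has uniformly vanishing welfare regret. Amongst all calibrated rules, the $\ln(n)/\sqrt n$ rate that those authors obtain under a margin assumption is attainable if and only if $d\leq2$; for $d\geq3$, worst-case regret need not vanish. If the covariates have a bounded density on the hypersphere, the minimax regret of calibrated rules is $n^{-\min\{1/2,\,2/(d+1)\}}$ up to logarithmic factors. For bounded densities and a stricter form of calibration, we also identify the logarithmic factor for every $d\neq3$.

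## 1 Introduction

A social planner who uses an experiment to allocate treatment has to decide who is treated, and often also has to say how strongly the data support each decision. Kitagawa, Lopez and Rowley (2022; henceforth, KLR) propose one object for both purposes. They use empirical welfare to update a prior over linear assignment rules, and treat each individual with the posterior probability that a rule selects her. They show that welfare regret is of order at most $\ln(n)/\sqrt n$ under a margin assumption, for any fixed number of covariates. They also suggest reporting the assignment probability, in place of a p-value, as a personalised measure of the evidence for treatment.

A p-value comes with a guarantee. If treatment harms people with given characteristics, then evidence at the 5% level that it helps them appears in at most 5% of samples. KLR do not claim such a guarantee for their probabilities, and it would be a natural improvement to add one. We call a rule *calibrated* if, for every $\alpha<1/2$, it gives an individual the wrong treatment with probability $1-\alpha$ or more in at most a fraction $\alpha$ of samples. Our question is then *how much welfare must a calibrated rule give up?*

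This paper answers the question, up to logarithmic factors, in the favourable case where the first-best rule is known to be linear. We first show that the improvement cannot be made within the class of rules that KLR implement. With two or more covariates, every calibrated posterior over linear rules has worst-case regret bounded away from zero, whatever the prior, the variational family or the method of updating. Conversely, the regret guarantee of KLR forces their rule to be overconfident. Along some sequence of data generating processes, a group comprising almost $1/\ln^2(n)$ of the population is slightly harmed by treatment and yet, in most samples, is treated with average probability tending to one.

We then allow arbitrary stochastic rules, and find that the answer depends upon the number of covariates. Under the margin assumption, we construct a calibrated rule that retains the $\ln(n)/\sqrt n$ rate with one or two covariates. With three or more, the same assumption admits a covariate distribution under which no sample size brings worst-case regret below three quarters of that of a coin toss. Strengthening the margin assumption to a bounded density moves the threshold by exactly one covariate. Calibration then costs at most a logarithmic factor with three covariates, and slows the rate to about $n^{-2/(d+1)}$ with $d\geq4$.

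The lower bounds arise because a linear rule can separate a small group at the edge of a convex population from everyone else. The data say little about any one such group, so a calibrated rule must hedge on all of them. The upper bounds require us to show that no other configuration is much worse, without restricting the smoothness or the size of treatment effects. Our main tool is a covering lemma for arbitrary unions of half-spaces.

### 1.1 Literature review

Our analysis belongs to the literature on statistical treatment choice that follows Manski (2004). Without calibration, empirical welfare maximisation over linear rules has regret of order $1/\sqrt n$ for every fixed $d$ (Kitagawa and Tetenov, 2018). Kitagawa, Lee and Qiu (2022) also propose reading an assignment probability as a measure of evidence. Armstrong and Shen (2023) and Rai (2019) construct confidence statements about who should be treated. Sawarni et al. (2025) reward a policy for abstaining, and Jin and Egami (2026) base treatment upon conformal p-values for a randomly drawn individual. To our knowledge, the minimax welfare regret of calibrated rules has not been characterised.

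Two literatures are closest to our results. The first is subgroup selection. Reeve, Cannings and Samworth (2023) and Müller et al. (2025) obtain minimax rates for certifying that a smooth or monotone regression function exceeds a threshold. Their loss is a probability mass, and their rates rely on conditions on the regression function near the threshold. We restrict only the sign of the treatment effect, and our loss is welfare.

The second is selective classification. El-Yaniv and Wiener (2010) show that a linear classifier that is never allowed to err may have to abstain everywhere when the data lie on circular arcs. Our lower bounds borrow this use of convex position. We show that the margin assumption removes the obstruction in the plane but not in higher dimensions. Wiener and El-Yaniv (2015) and Gelbhart and El-Yaniv (2019) handle noise by abstaining wherever nearly optimal classifiers disagree. Their bounds on abstention involve the disagreement coefficient, and either assume a Bernstein condition or include a term that does not vanish with $n$. Our rule also hedges where plausible rules disagree, but it judges plausibility by local tests, and our regret bounds involve neither that coefficient nor a noise condition.

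The exponent $2/(d+1)$ comes from convex geometry, where it governs the volume of the union of small caps of a convex body (Bárány and Larman, 1988). A change of regime at $d=3$ is likewise familiar from empirical processes indexed by convex sets (see Kur, Dagan and Rakhlin, 2019). Lastly, Balch, Martin and Ferson (2019) show that posterior distributions can systematically attach high probability to false assertions. Our first theorem concerns a related failure for the specific assertions that a planner would report, and gives the welfare cost of avoiding it.

## 2 Model and Setup

### 2.1 Notation and setting

The planner observes $n$ independent copies of $(Y,D,X)$. Here $D\in\{0,1\}$ is the treatment, $Y=DY_1+(1-D)Y_0$ is the outcome, and $X\in\mathbb R^d$ collects the covariates. We write $P$ for the data generating process, $P^n$ for the law of the sample, and $\mu$ for the law of $X$. We set $Z=(1,X)$ and $z=(1,x)$, so that the dimension $m$ in KLR is $d+1$. Our first assumption collects their Assumptions 1 to 4.

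**Assumption 1** (Experimental data). *The target and experimental populations coincide, $(Y_1,Y_0)$ is independent of $D$ given $X$, and $Y\in[0,M]$. The propensity score $e(x)$ is known and lies in $[\psi,1-\psi]$, where $0<\psi<1/2$.*

We hold $M$, $\psi$ and $e$ fixed, and define

$$
H\equiv\frac{\psi Y/M}{e(X)D+(1-e(X))(1-D)},\qquad \Gamma\equiv H\cdot(2D-1),\qquad \tau(x)\equiv \mathrm E_P(\Gamma\mid X=x). \tag{2.1}
$$

Then $|\Gamma|\leq1$, and $\tau(x)\in[-\psi,\psi]$ is $\psi/M$ times the conditional average treatment effect. We say that individuals with $\tau(x)<0$ are harmed by treatment.

The Linear Eligibility Score (LES) rules are $f_\beta(x)=1(z^\top\beta\geq0)$ for unit vectors $\beta\in\mathbb R^{d+1}$. A stochastic assignment rule is a probability $Q(x)\in[0,1]$ that is jointly measurable in $x$ and the sample. It is an *LES posterior rule* if $Q(x)=\int f_\beta(x)\,\mathrm d\Pi(\beta)$ for a sample-dependent distribution $\Pi$.

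As in KLR, the welfare risk of $Q$ is $R^Q=\mathrm E_P(HD)-\int\tau Q\,\mathrm d\mu$. We let $\overline R$ denote the least risk of an LES rule, and call $R^Q-\overline R$ the welfare regret.

**Assumption 2** (Correct specification). *There is an LES rule $\overline f=f_{\overline\beta}$ such that $\tau\cdot(2\overline f-1)\geq0$ almost everywhere with respect to $\mu$.*

The magnitude of $\tau$ may be discontinuous, arbitrarily small or zero. Under Assumption 2,

$$
R^Q-\overline R=\int|\tau|\cdot|Q-\overline f|\,\mathrm d\mu. \tag{2.2}
$$

KLR do not impose this assumption. It only strengthens our lower bounds, and Section 3.4 shows why the upper bounds need it.

We consider two restrictions on the covariates. The first is Assumption 5 of KLR, with the intercept made explicit.

**Assumption 3** (Margin assumption). *For all unit vectors $\beta$ and $\beta'$, $\mu\{x:(z^\top\beta)(z^\top\beta')\leq0\}\leq c\,\|\beta-\beta'\|_2$.*

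**Assumption 4** (Bounded density). *$Z/\|Z\|_2$ has density at most $b$ with respect to surface measure on the unit hypersphere.*

Assumption 4 implies Assumption 3, and Assumption 3 implies that hyperplanes are $\mu$-null. We call $\mu$ *regular* if it satisfies Assumption 4 and its Lebesgue density is bounded away from zero on some ball. Non-degenerate Gaussian distributions and the uniform distribution on a cube are regular.

We let $\mathscr P(\mu)$ denote the data generating processes that satisfy Assumptions 1 and 2 and have covariate distribution $\mu$. Worst-case expected regret is

$$
\mathscr R_n(Q,\mu)\equiv\sup_{P\in\mathscr P(\mu)}\mathrm E_{P^n}\left(R^Q-\overline R\right). \tag{2.3}
$$

### 2.2 Assignment probabilities as p-values

**Definition 1** (Calibration). *A rule $Q$ is calibrated on $\mathscr P(\mu)$ if, for every $P\in\mathscr P(\mu)$, $\mu$-almost every $x$ and every $\alpha\in(0,1/2)$,*

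$$
\tau(x)<0\ \Rightarrow\ P^n\big(Q(x)\geq1-\alpha\big)\leq\alpha,\qquad
\tau(x)>0\ \Rightarrow\ P^n\big(Q(x)\leq\alpha\big)\leq\alpha. \tag{2.4}
$$

*It is strictly calibrated if the two probabilities are at most $\alpha/n$.*

Thus, at all levels below one half, $1-Q(x)$ is a p-value for the hypothesis of harm and $Q(x)$ is a p-value for the hypothesis of benefit. The coin toss $Q\equiv1/2$ is strictly calibrated, and its worst-case regret is $\psi/2$.

For almost every $x$ with $\tau(x)<0$, calibration implies that

$$
\mathrm E_{P^n}\big(1-Q(x)\big)\geq\int_0^{1/2}(1-\alpha)\,\mathrm d\alpha=\frac38. \tag{2.5}
$$

Our lower bounds for calibrated rules in Theorems 1 and 2 use only this consequence. Their proofs apply, with different constants, if $3/8$ is replaced by any fixed positive number. They therefore also constrain a planner who only wants to give each harmed individual some fixed *ex ante* chance of avoiding treatment.

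## 3 Calibrated assignment and convergence of welfare

### 3.1 Posteriors over linear rules

We begin with the class that contains the rule of KLR. In all of our lower bounds, the planner may know $\mu$.

**Theorem 1.** *Suppose that $d\geq2$ and that $\mu$ is regular.*

*(i) There is a constant $a>0$, depending only upon $\mu$ and $\psi$, such that $\mathscr R_n(Q,\mu)\geq a$ for every $n$ and every LES posterior rule $Q$ that is calibrated on $\mathscr P(\mu)$.*

*(ii) Suppose that a sequence of LES posterior rules satisfies $P^n(R^Q-\overline R\leq r_n)\geq1-\epsilon$ for all $P\in\mathscr P(\mu)$, where $0<r_n\to0$. Let $0<\gamma_n\to0$ with $n\gamma_nr_n^2\to0$. Then there are $P_n\in\mathscr P(\mu)$ and $\eta_n\to0$ such that, for all large $n$, the harmed group $A_n=\{\tau<0\}$ has $\mu(A_n)\geq\gamma_n$ and*

$$
P_n^n\left(\frac1{\mu(A_n)}\int_{A_n}Q\,\mathrm d\mu\geq1-\eta_n\right)\geq1-\epsilon-\eta_n. \tag{3.1}
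$$

The proof is in Appendix A.1. To see the idea, suppose that treatment benefits everyone in a ball and has no effect elsewhere. Calibration forces the planner to withhold treatment, with a fixed probability, throughout a thin outer shell of the ball. The shell itself matters little for welfare. A half-space that covers a fixed share of the shell, however, also covers a fixed share of the ball.

Theorem 3 of KLR states that their von Mises-Fisher rule meets the condition in part (ii) with $r_n$ proportional to $\ln(n)/\sqrt n$. Equation (3.1) therefore applies to that rule for any $\gamma_n=o(1/\ln^2 n)$. The treatment effect under $P_n$ tends to zero, which is why this overconfidence is compatible with low regret.

### 3.2 Bounding welfare regret from below

We now remove all restrictions on the form of the rule. We let $q\equiv\min\{1/2,\,2/(d+1)\}$.

**Theorem 2.**

*(i) Let $d\geq3$ and let $\mu$ be uniform on the unit sphere of $\mathbb R^d$. Then $\mu$ satisfies Assumption 3 with $c$ depending only upon $d$. For every $n$, every rule that is calibrated on $\mathscr P(\mu)$ has*

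$$
\mathscr R_n(Q,\mu)\geq3\psi/8. \tag{3.2}
$$

*(ii) Let $d\geq1$, let $\mu$ be regular, and let $n\geq8$. There is a constant $a>0$, depending only upon $\mu$ and $\psi$, such that*

$$
\mathscr R_n(Q,\mu)\geq
\begin{cases}
a\,n^{-q}&\text{if $Q$ is calibrated on $\mathscr P(\mu)$,}\\
a\,(\ln(n)/n)^{q}&\text{if $Q$ is strictly calibrated on $\mathscr P(\mu)$.}
\end{cases} \tag{3.3}
$$

The proof is in Appendix A.2. Part (i) starts at $d=3$ because that is the first dimension in which a coordinate of the uniform distribution on a sphere has a bounded density. Part (ii) holds for every regular $\mu$, since it is the treatment effect that supplies the convex boundary. In particular, with four Gaussian covariates no calibrated rule has worst-case regret of smaller order than $n^{-2/5}$.

### 3.3 A calibrated assignment rule

By a half-space we mean a set $\{x:z^\top v>0\}$ or $\{x:z^\top v\geq0\}$ with $v\in\mathbb R^{d+1}$, which includes $\emptyset$ and $\mathbb R^d$. We let $\mathscr T$ denote the intersections of $2d+4$ half-spaces, and $N(T)$ the number of observations with $X_i\in T$.

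We test whether $f_\beta$ is first-best by searching for a group in $\mathscr T$ that would gain from reversing its assignment. With $0/0=0$ and $K\equiv(d+1)(2d+4)$, we define

$$
V(\beta)\equiv\max_{T\in\mathscr T}\frac{\sum_{i:X_i\in T}\Gamma_i\,(1-2f_\beta(X_i))}{\sqrt{N(T)}},\qquad
p(\beta)\equiv\min\left\{\frac12,\ n(n+1)^K\exp\left(-\frac{V(\beta)^2}2\right)\right\}. \tag{3.4}
$$

Following the intersection-union principle (Berger, 1982), we reject an assignment for $x$ only if we reject every LES rule that makes it. This gives the rule

$$
\hat Q(x)\equiv\frac12+p_1(x)-p_0(x),\qquad p_j(x)\equiv\sup\{p(\beta):f_\beta(x)=j\}. \tag{3.5}
$$

The rule takes values in $[0,1]$ and does not depend upon $\mu$, $b$ or $c$. It is measurable because $V$ and its infima over $\{\beta:f_\beta(x)=j\}$ are semi-algebraic in $x$, $\beta$ and the pairs $(\Gamma_i,X_i)$. Where neither assignment can be rejected, it tosses a fair coin.

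Local tests matter here. A test that only detects a total welfare loss of $n^{-1/2}$ leaves caps of that area unresolved, and in a disc such caps cover an area of order $n^{-1/3}$. The statistic in Equation (3.4) instead limits the welfare at stake in every simple piece of an unrejected half-space. The next result aggregates these limits.

**Lemma 1.** *Let $\nu\leq\mu$ be a measure, let $\mathscr H$ be any family of half-spaces, and let $0<\xi\leq1/2$. Suppose that*

$$
\nu(T)\leq\sqrt{\xi\,\mu(T)}+\xi \tag{3.6}
$$

*whenever $T$ is an intersection of $2d+3$ half-spaces that is contained in a member of $\mathscr H$. Then the union of $\mathscr H$ has outer $\nu$-measure at most $C\,\omega(\xi)$, where*

$$
\omega(\xi)\equiv
\begin{cases}
\sqrt\xi&\text{if $d=1$, under Assumption 3,}\\
\sqrt{\xi\ln(1/\xi)}&\text{if $d=2$, under Assumption 3,}\\
\sqrt\xi\,\ln(1/\xi)&\text{if $d=3$, under Assumption 4,}\\
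\xi^{q}&\text{if $d\neq3$, under Assumption 4,}
\end{cases} \tag{3.7}
$$

*and $C$ depends only upon $d$ and upon $c$ or $b$.*

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $n\geq8$.*

*(i) For every covariate distribution and every $\alpha\in(0,1/2)$,*

$$
P^n\left(|\hat Q(x)-\overline f(x)|\geq1-\alpha\ \text{ for some }x\right)\leq\alpha/n. \tag{3.8}
$$

*In particular, $\hat Q$ is strictly calibrated on every $\mathscr P(\mu)$.*

*(ii) In each case of Equation (3.7), $\mathscr R_n(\hat Q,\mu)\leq C\,\omega(\ln(n)/n)$, where $C$ depends only upon $d$ and upon $c$ or $b$. In particular, if $d\leq2$ and Assumption 3 holds, then*

$$
\mathscr R_n(\hat Q,\mu)\leq C\,\frac{\ln(n)}{\sqrt n}. \tag{3.9}
$$

The proofs are in Appendices A.3 and A.4. The guarantee in Equation (3.8) holds simultaneously over all individuals, whereas the lower bounds require calibration for only one individual at a time.

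The table summarises the minimax regret of calibrated rules, up to logarithmic factors. We take $b$ and $c$ large enough to admit the distributions in Theorems 1 and 2. An entry of 1 means that regret is bounded away from zero.

| Covariates | LES posterior rules, either assumption | All rules, margin assumption | All rules, bounded density |
|---|---|---|---|
| $d=1$ | not studied | $n^{-1/2}$ | $n^{-1/2}$ |
| $d=2$ | $1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $d=3$ | $1$ | $1$ | $n^{-1/2}$ |
| $d\geq4$ | $1$ | $1$ | $n^{-2/(d+1)}$ |

For strictly calibrated rules, regular $\mu$ and $d\neq3$, the bounds match up to constants, and the minimax regret is of exact order $(\ln(n)/n)^q$.

### 3.4 The role of correct specification

Without Assumption 2, one might instead ask that $Q(x)$ be valid evidence about how the best LES rule treats $x$. This is incompatible with vanishing regret even with one covariate.

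**Theorem 4.** *Let $d=1$, and consider all $P$ that satisfy Assumption 1 with $X$ uniform on $[0,3]$. Suppose that, whenever the best LES rule $\overline f$ is unique up to null sets, $Q$ satisfies Equation (2.4) with the conditions $\tau(x)<0$ and $\tau(x)>0$ replaced by $\overline f(x)=0$ and $\overline f(x)=1$. Then, for every $n$, the worst-case expected regret of $Q$ is at least $\psi/96$.*

The proof is in Appendix A.5.

## 4 Conclusion

We have studied whether a single probability can both allocate treatment efficiently and report the evidence for it validly. With two or more covariates, a posterior over linear rules cannot do both. When the first-best rule is linear, a more general rule can do both at a nearly parametric rate, but only for up to two covariates under the margin assumption and up to three under a bounded density. Beyond these thresholds, a planner who wants that rate must report evidence separately from the assignment probabilities.

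Two questions remain. *Which of the remaining logarithmic factors are necessary?* Our bounds do not settle this for ordinary calibration. For strict calibration they leave gaps at $d=2$ under the margin assumption and at $d=3$ under a bounded density. *Is there a practical rule with the same rates?* The rule in Equation (3.5) is meant to establish attainability. Its critical values are very conservative, it is costly to compute, and it is not continuous in the covariates.

## Appendix A Proofs of theorems and associated lemmata

The constants $C$ and $a$ are positive, may change between lines, and depend only upon the quantities permitted in the result being proved.

### A.1 Proof of Theorem 1

We first describe a construction that is valid for every $d\geq1$ and every regular $\mu$. Translating and rescaling $X$ preserves the LES class. We may therefore suppose that $a_0\lambda\leq\mu\leq b_0\lambda$ on the unit ball $B$, where $\lambda$ is the uniform distribution on $B$ and $0<a_0\leq b_0<\infty$.

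We let $\sigma$ denote the uniform distribution on unit vectors $\theta\in\mathbb R^d$. For $0<h\leq1$, we define the caps $A_\theta\equiv\{x\in B:\theta^\top x>1-h\}$ and their common measure $v(h)\equiv\lambda(A_\theta)$. The elementary estimates for caps are

$$
a\,h^{(d+1)/2}\leq v(h)\leq C\,h^{(d+1)/2},\qquad \sigma\{\theta_1>1-h\}\leq C\,h^{(d-1)/2}. \tag{A.1}
$$

We let $\rho$ denote the law of a point obtained by drawing $\theta$ from $\sigma$ and then drawing uniformly from $A_\theta$.

Given a function $t$ with $|t|\leq1/2$, we set $Y_0=M/2$ and let $Y_1/M$ be Bernoulli with mean $1/2+t(X)$, so that $\tau=\psi t$. Fix $0<\delta\leq1/4$. We let $P_0$ correspond to $t=\delta$ on $B$ and $t=0$ elsewhere. We let $P_\theta$ be the same, except that $t=-\delta$ on $A_\theta$. Both belong to $\mathscr P(\mu)$, with first-best rules $1$ and $1(\theta^\top x\leq1-h)$, respectively. We write $\mathrm E_0$ for expectation under $P_0^n$.

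The Kullback-Leibler divergence between Bernoulli distributions with means $1/2\pm\delta$ is $2\delta\ln\frac{1+2\delta}{1-2\delta}\leq16\delta^2$. Hence

$$
\mathrm{KL}(P_0^n\,\|\,P_\theta^n)\leq k\equiv16\,b_0\,n\,\delta^2\,v(h). \tag{A.2}
$$

Moreover, under $P_0$,

$$
R^Q-\overline R\geq a_0\psi\delta\int(1-Q)\,\mathrm d\lambda. \tag{A.3}
$$

We use two intermediate results, which we prove in Appendices A.6 and A.7.

**Lemma 2.** *Suppose that $Q$ is calibrated on $\mathscr P(\mu)$ and $k\leq1/32$, or that $Q$ is strictly calibrated on $\mathscr P(\mu)$, $n\geq8$ and $k\leq\ln(2n)/4$. Then $\mathrm E_0\int(1-Q)\,\mathrm d\rho\geq1/4$.*

**Lemma 3.** *If $d\geq2$, every LES posterior rule satisfies $\int(1-Q)\,\mathrm d\lambda\geq a\left(\int(1-Q)\,\mathrm d\rho\right)^3$ in every sample, where $a$ depends only upon $d$.*

For part (i), we take $\delta=1/4$ and $h$ so small that $k\leq1/32$. Equation (A.3), Lemma 3, Jensen's inequality and Lemma 2 give

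$$
\mathrm E_0\left(R^Q-\overline R\right)\geq a\left(\mathrm E_0\int(1-Q)\,\mathrm d\rho\right)^3\geq a/64,
$$

where $a$ depends upon neither $h$ nor $n$.

For part (ii), we let $s_n\equiv\max\{r_n,\,n\gamma_nr_n^2\}$ and $\delta=\delta_n\equiv r_ns_n^{-1/4}$. Then $\delta_n$, $r_n/\delta_n$ and $n\gamma_n\delta_n^2$ all tend to zero. For large $n$, we choose $h$ so that $v(h)=\gamma_n/a_0$. It follows that $\mu(A_\theta)\geq\gamma_n$ for all $\theta$, and that $k\to0$.

Let $u(\theta)$ be the $\mu$-average of $1-Q$ over $A_\theta$. On the event that regret under $P_0$ is at most $r_n$, Equation (A.3) and Lemma 3 give

$$
\int u\,\mathrm d\sigma\leq\frac{b_0}{a_0}\int(1-Q)\,\mathrm d\rho\leq C\,(r_n/\delta_n)^{1/3}\equiv\zeta_n^2,
$$

where $\zeta_n\to0$. By Markov's inequality, $\sigma\{u\leq\zeta_n\}\geq1-\zeta_n$ on this event, which has $P_0^n$-probability at least $1-\epsilon$. By Fubini's theorem, some non-random $\theta$ satisfies $P_0^n(u(\theta)\leq\zeta_n)\geq1-\epsilon-\zeta_n$.

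By Pinsker's inequality, this probability changes by at most $\sqrt{k/2}$ under $P_\theta^n$. We take $P_n=P_\theta$ and $\eta_n=\zeta_n+\sqrt{k/2}$. ∎

### A.2 Proof of Theorem 2

*Part (i).* We first verify Assumption 3. If $(z^\top\beta)(z^\top\beta')\leq0$ and $\|x\|_2=1$, then $|z^\top\beta|\leq\sqrt2\,\|\beta-\beta'\|_2$. It therefore suffices to show that $\mu\{|z^\top\beta|\leq r\}\leq Cr$ for all $r\geq0$.

Write $\beta=(\beta_0,\beta_1)$ with $\beta_1\in\mathbb R^d$. A coordinate of $X$ has density proportional to $(1-s^2)^{(d-3)/2}$ on $[-1,1]$, which is bounded for $d\geq3$. By rotation invariance, this proves the claim when $\|\beta_1\|_2\geq1/2$. Otherwise $|z^\top\beta|\geq(\sqrt3-1)/2>1/3$ on the whole sphere, and the probability is at most $3r$.

Now let $P_0$ have $(Y_1,Y_0)=(M,0)$, so that $\tau=\psi$. Let $P_\theta$ interchange the two outcomes on the spherical cap $\{\theta^\top x>1-h\}$, whose mass we denote by $\gamma$. Both belong to $\mathscr P(\mu)$, and the total variation distance between $P_0^n$ and $P_\theta^n$ is at most $n\gamma$.

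Applying Equation (2.5) to $P_\theta$ gives $\mathrm E_0(1-Q(x))\geq3/8-n\gamma$ for almost every $x$ in the cap. A uniform point in a uniformly chosen cap has law $\mu$, so

$$
\mathrm E_0\left(R^Q-\overline R\right)=\psi\int\mathrm E_0(1-Q)\,\mathrm d\mu\geq\psi\,(3/8-n\gamma).
$$

Letting $h\to0$ proves Equation (3.2).

*Part (ii).* We use the construction of Appendix A.1. By Equation (A.1), for $x\in B$,

$$
\frac{\mathrm d\rho}{\mathrm d\lambda}(x)=\frac{\sigma\{\theta:\theta^\top x>1-h\}}{v(h)}\leq\frac Ch.
$$

Whenever Lemma 2 applies, Equation (A.3) therefore gives $\mathrm E_0(R^Q-\overline R)\geq a\,\delta h$.

Let $k_n=1/32$ in the calibrated case and $k_n=\ln(2n)/4$ in the strictly calibrated case. For a small enough constant $a_1>0$, each of the choices

$$
(\delta,h)=\left(a_1\sqrt{k_n/n},\ 1\right)\qquad\text{and}\qquad(\delta,h)=\left(1/4,\ a_1(k_n/n)^{2/(d+1)}\right)
$$

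is admissible and has $k\leq k_n$. The better of the two yields Equation (3.3). ∎

### A.3 Proof of Lemma 1

We first reduce the union to regions below the graphs of convex functions, and then cover each region by cells lying between tangent planes.

*Reduction to a cube.* We cover $\mathbb R^d$ by the $2(d+1)$ sets $\{x:\pm z_i=\|z\|_\infty\}$ and treat each separately. On such a set we use the coordinates $(z_l/|z_i|)_{l\neq i}\in[-1,1]^d$. Linear inequalities in $z$ become affine inequalities in these coordinates, and conversely. We keep the names $\mu$ and $\nu$ for the restricted measures carried to the cube. Under Assumption 4, $\mu$ has Lebesgue density at most $b$ on the cube, because radial projection from a face of $[-1,1]^{d+1}$ to the unit hypersphere does not increase area.

*Reduction to a convex graph.* We discard the half-spaces that miss the cube. For one that meets the cube without containing it, we select a coordinate whose coefficient is largest in absolute value. We call this coordinate $y$, changing its sign if necessary, and call the others $w\in[-1,1]^{d-1}$. The half-space then has the form $\{y<\ell(w)\}$ or $\{y\leq\ell(w)\}$, where $\ell$ is affine, its slopes lie in $[-1,1]$, and $|\ell(0)|\leq d$. We represent a half-space that contains the cube by $\ell\equiv2$, with any choice of $y$.

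There are $2d$ choices of coordinate and sign, and we treat each non-empty subfamily separately. We let $\mathscr L$ be the closure of its affine functions, which is compact, and define $\phi\equiv\max_{\ell\in\mathscr L}\ell$. This function is convex and 1-Lipschitz in each coordinate. It suffices to bound $\nu\{y\leq\phi(w)\}$.

*Cells.* At level $j\geq0$, we partition $[-1,1]^{d-1}$ into $2^{j(d-1)}$ cubes of side $2^{1-j}$. A cell is a set

$$
\{(w,y)\in I\times[-1,1]:\ \ell'(w)\leq y<\ell(w)\},
$$

where $I$ is one of these cubes, $\ell\in\mathscr L$ and $\ell'$ is affine. In terms of $x$, a cell is an intersection of $2d+3$ half-spaces: one fixes the sign of $z_i$, $2d$ define $I\times[-1,1]$, and two involve $\ell'$ and $\ell$.

If we replace $\ell$ by $\ell-\eta$ with $\eta>0$, the resulting set lies in a member of $\mathscr H$ and so satisfies Equation (3.6). Letting $\eta\downarrow0$ shows that every cell satisfies Equation (3.6).

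*The covering.* For each cube $I$, we choose $\ell_I\in\mathscr L$ that equals $\phi$ at the centre of $I$. We let $\phi_j=\ell_I$ on each cube $I$ of level $j$, and let $\phi_{-1}\equiv-1$. Within $[-1,1]^d$, we define

$$
E_j\equiv\{\phi_{j-1}(w)\leq y<\phi_j(w)\},\qquad F_j\equiv\{\phi_j(w)\leq y\leq\phi(w)\}.
$$

By considering the first $j$, if any, at which $y<\phi_j(w)$, we see that $\{y\leq\phi(w)\}\subset E_0\cup\dots\cup E_J\cup F_J$ for every $J\geq0$. Each $E_j$ is a disjoint union of $2^{j(d-1)}$ cells, and $E_j\subset F_{j-1}$ for $j\geq1$. Equation (3.6), the Cauchy-Schwarz inequality and $\nu\leq\mu$ give

$$
\nu\{y\leq\phi(w)\}\leq\sqrt\xi+\sum_{j=1}^J\sqrt{\xi\,2^{j(d-1)}\mu(F_{j-1})}+\xi\sum_{j=0}^J2^{j(d-1)}+\mu(F_J). \tag{A.4}
$$

The assumptions on the covariates enter through the following result, which we prove in Appendix A.8.

**Lemma 4.** *(i) If $d\geq2$ and Assumption 4 holds, then $\mu(F_j)\leq C\,4^{-j}$. (ii) If $d=2$ and Assumption 3 holds, then $\sum_{j\geq0}2^j\mu(F_j)\leq8c$.*

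If $d=1$, we take $J=0$. The set $F_0$ is at most one point and is $\mu$-null, so the bound is $\sqrt\xi+\xi$.

If $d=2$ and Assumption 3 holds, we take the least $J$ with $2^J\geq\xi^{-1/2}$. By the Cauchy-Schwarz inequality and Lemma 4(ii), the first sum in Equation (A.4) is at most $\sqrt{16c\,\xi J}$. Every other term is at most $C\sqrt\xi$.

If $d\geq2$ and Assumption 4 holds, we take the least $J$ with $2^J\geq\xi^{-1/(d+1)}$. The last two terms are at most $C\xi^{2/(d+1)}$, and the first sum is at most

$$
C\sqrt\xi\,\sum_{j=1}^J2^{j(d-3)/2}.
$$

This is of order $\sqrt\xi$ for $d=2$, of order $\sqrt\xi\ln(1/\xi)$ for $d=3$, and of order $\xi^{2/(d+1)}$ for $d\geq4$. ∎

### A.4 Proof of Theorem 3

*Part (i).* Half-spaces in $\mathbb R^d$ have Vapnik-Chervonenkis dimension $d+1$. By Sauer's lemma, $\mathscr T$ picks out at most $(n+1)^K$ subsets of any $n$ points.

Conditional on the covariates, the variables $\Gamma_i(1-2\overline f(X_i))$ are independent, lie in $[-1,1]$, and almost surely have means $-|\tau(X_i)|\leq0$. Hoeffding's inequality and the union bound give $P^n(V(\overline\beta)\geq s)\leq(n+1)^K\exp(-s^2/2)$ for $s>0$. Hence

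$$
P^n\big(p(\overline\beta)\leq\alpha\big)\leq\alpha/n\qquad\text{for all }\alpha\in(0,1/2). \tag{A.5}
$$

If $\overline f(x)=0$, then $1-\hat Q(x)\geq p_0(x)\geq p(\overline\beta)$. If $\overline f(x)=1$, then $\hat Q(x)\geq p_1(x)\geq p(\overline\beta)$. The event in Equation (3.8) therefore implies that $p(\overline\beta)\leq\alpha$.

*Part (ii).* We let $\xi=\ln(n)/n$ and $\mathrm d\nu=|\tau|\,\mathrm d\mu$. By Equation (A.5), $p(\overline\beta)=1/2$ with probability at least $1-1/(2n)$. On this event,

$$
|\hat Q(x)-\overline f(x)|=\sup\{p(\beta):f_\beta(x)\neq\overline f(x)\}.
$$

With $\mathscr B\equiv\{\beta:p(\beta)>1/n\}$, Equation (2.2) then gives

$$
R^{\hat Q}-\overline R\leq\frac1n+\nu\Big(\bigcup_{\beta\in\mathscr B}\{f_\beta\neq\overline f\}\Big). \tag{A.6}
$$

We use the following inequality of Vapnik and Chervonenkis.

**Relative deviation inequality** (see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). *Suppose that a class of sets picks out at most $S$ subsets of any $2n$ points. Let $\hat P$ be the empirical distribution of $n$ independent draws from $P$, let $0<\eta<1$, and let $\zeta=4\ln(4S/\eta)/n$. With probability at least $1-2\eta$, every set $A$ in the class satisfies*

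$$
P(A)-\hat P(A)\leq\sqrt{\zeta P(A)}\qquad\text{and}\qquad\hat P(A)-P(A)\leq\sqrt{\zeta\hat P(A)}.
$$

These inequalities imply that $\hat P(A)\leq2P(A)+\zeta$ and $|\hat P(A)-P(A)|\leq\sqrt{2\zeta P(A)}+\zeta$.

We apply them with $\eta=1/n$ to the sets $\{X\in T,\ \pm\Gamma>s\}$, where $T\in\mathscr T$ and $s\in\mathbb R$. Here $S\leq2(2n+1)^{K+1}$, so $\zeta\leq C\xi$. We take $s<-1$ to control $N(T)$, and use the identity $\Gamma=\int_0^1[1(\Gamma>s)-1(-\Gamma>s)]\,\mathrm ds$ to control the sums. With probability at least $1-2/n$, every $T\in\mathscr T$ then satisfies

$$
\frac{N(T)}n\leq C\,(\mu(T)+\xi),\qquad
\Big|\frac1n\sum_{i:X_i\in T}\Gamma_i-\int_T\tau\,\mathrm d\mu\Big|\leq C\left(\sqrt{\xi\mu(T)}+\xi\right). \tag{A.7}
$$

We now work on both events. Every $\beta\in\mathscr B$ has $V(\beta)^2\leq2\ln(n^2(n+1)^K)\leq C\ln n$. Let $j\in\{0,1\}$, and let $T\in\mathscr T$ be contained in $\{\overline f=j\}\cap\{f_\beta=1-j\}$ for some $\beta\in\mathscr B$. On $T$ we have $1-2f_\beta=2j-1$ and, almost everywhere, $(2j-1)\tau=|\tau|$. Equation (A.7) and the definition of $V$ give

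$$
\nu(T)\leq\frac{V(\beta)\sqrt{N(T)}}n+C\left(\sqrt{\xi\mu(T)}+\xi\right)\leq L\left(\sqrt{\xi\mu(T)}+\xi\right),
$$

where $L\geq1$ depends only upon $d$.

The intersection of $2d+3$ half-spaces with $\{\overline f=j\}$ belongs to $\mathscr T$. Lemma 1 therefore applies to the restriction of $\nu/L$ to $\{\overline f=j\}$, with $\mathscr H=\{\{f_\beta=1-j\}:\beta\in\mathscr B\}$. Summing over $j$ bounds the last term of Equation (A.6) by $C\omega(\xi)$.

Regret is at most one, and the two events fail with total probability at most $3/n$. Expected regret is therefore at most $C\omega(\xi)+4/n$, which is of order $\omega(\xi)$. ∎

### A.5 Proof of Theorem 4

We use the Bernoulli outcomes of Appendix A.1, with $t$ constant on each of the three unit intervals. Let $\delta=1/4$, and let $P_0$ have $t=(\delta,-\delta,\delta)$. For small $\eta>0$, consider

$$
t=(\delta+\eta,\,-\delta-\eta,\,\delta),\qquad t=(\delta,\,-\delta-\eta,\,\delta+\eta),\qquad t=(\delta,\,-\delta+\eta,\,\delta).
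$$

An LES rule treats an initial or a final segment of $[0,3]$, and its risk is linear in the threshold between integers. Comparing integer thresholds shows that the best LES rule is unique in each case. It treats the first interval only, the third interval only, and everyone, respectively.

As in Equation (2.5), the expected average of $Q$ is at most $5/8$ on the third interval in the first case, at most $5/8$ on the first interval in the second case, and at least $3/8$ on the middle interval in the third case. For fixed $n$, all three sampling distributions converge to $P_0^n$ in total variation as $\eta\to0$. All three bounds therefore hold under $P_0$, and

$$
\mathrm E_0\int\tau Q\,\mathrm d\mu\leq\frac{\psi\delta}3\left(\frac58-\frac38+\frac58\right)=\frac78\cdot\frac{\psi\delta}3.
$$

Treating everyone attains $\psi\delta/3$, so expected regret is at least $\psi\delta/24=\psi/96$. ∎

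### A.6 Proof of Lemma 2

By the definition of $\rho$, it suffices to show that $\mathrm E_0(1-Q(x))\geq1/4$ for each $\theta$ and almost every $x\in A_\theta$. Such individuals are harmed under $P_\theta$.

In the calibrated case, Pinsker's inequality bounds the total variation distance between $P_0^n$ and $P_\theta^n$ by $\sqrt{k/2}\leq1/8$. The claim follows from Equation (2.5).

In the strictly calibrated case, the event $G=\{Q(x)>1/2\}$ has $P_\theta^n(G)\leq1/(2n)$. The data processing inequality gives $k\geq P_0^n(G)\ln(2n)-\ln2$. For $n\geq8$, it follows that $P_0^n(G)\leq1/4+\ln(2)/\ln(16)=1/2$. Since $1-Q(x)\geq1/2$ outside $G$, the claim follows. ∎

### A.7 Proof of Lemma 3

We first show that $\lambda(G)\geq a\,\rho(G)^3$ for every set $G=\{f_\beta=0\}$. This is immediate if $G$ misses $B$, and also if $\lambda(G)\geq1/2$. In the remaining case, $G=\{\theta^\top x>1-r\}$ for a unit vector $\theta$ and some $r\in(0,1)$.

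The distribution $\rho$ is rotation invariant, and so is a mixture of uniform distributions on centred spheres of radius at most one. Hence $\rho(G)\leq\sigma\{\theta_1>1-r\}\leq Cr^{(d-1)/2}$. For $d\geq2$ we have $3(d-1)\geq d+1$, and Equation (A.1) gives

$$
\rho(G)^3\leq Cr^{(d+1)/2}\leq C\lambda(G).
$$

Integrating with respect to $\Pi$ and applying Jensen's inequality completes the proof. ∎

### A.8 Proof of Lemma 4

*Part (i).* Let $r=2^{-j}$, and let $g$ be convex and 1-Lipschitz on $[-1,1]$. On an interval with centre $u$ and length $2r$,

$$
\int_{-r}^r\big(g(u+s)-g(u)\big)\,\mathrm ds=\int_0^r\big(g(u+s)+g(u-s)-2g(u)\big)\,\mathrm ds\leq\frac{r^2}2\big(g'_-(u+r)-g'_+(u-r)\big).
$$

Over a partition of $[-1,1]$ into such intervals, the increments of the derivative sum to at most two. Rounding a uniform point to the centre of its interval therefore lowers the mean of $g$ by at most $r^2/2$.

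Now let $w$ be uniform on $[-1,1]^{d-1}$, and let $w^\circ$ be the centre of its cube of level $j$. Each $\ell_I$ is affine and equals $\phi$ at the centre of $I$, so $\mathrm E\,\phi_j(w)=\mathrm E\,\phi(w^\circ)$. Rounding the independent coordinates of $w$ one at a time gives

$$
\mathrm E\big(\phi(w)-\phi_j(w)\big)\leq(d-1)\,r^2/2.
$$

The Lebesgue measure of $F_j$ is thus at most $C4^{-j}$, and the density bound gives the result.

*Part (ii).* Here $w$ is a scalar. We first show that, for any affine $\ell$ and any $t>0$,

$$
\mu\{|y-\ell(w)|\leq t\}\leq2ct. \tag{A.8}
$$

We can write $y-\ell(w)\pm t=z^\top v_\pm/|z_i|$, where $\|v_+-v_-\|_2=2t$. Both vectors have norm at least one, because $y$ has a unit coefficient. Normalising them therefore does not increase their distance. The product $(z^\top v_+)(z^\top v_-)$ is non-positive on the strip, so Assumption 3 gives Equation (A.8).

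We average this bound over the supporting lines of $\phi$. For $s\in[-1,1]$, define

$$
\phi^*(s)\equiv\max_{|w|\leq1}\{sw-\phi(w)\},\qquad \ell_s(w)\equiv sw-\phi^*(s).
$$

Then $\ell_s\leq\phi$, and a member of $\mathscr L$ that has slope $s$ and touches $\phi$ is equal to $\ell_s$.

The countably many lines $y=\ell_I(w)$ are $\mu$-null. Fix $(w,y)\in F_j$ on none of them. Let $I$ be the interval of level $j$ that contains $w$, and let $w^\circ$ be its centre. The function $G(s)\equiv\ell_s(w)-y$ is concave and continuous.

At the slope $s_0$ of $\ell_I$, we have $G(s_0)<0$. At the slope $s_1$ of a member of $\mathscr L$ that touches $\phi$ at $w$, $G$ attains its maximum $\phi(w)-y\geq0$. Moreover, $\phi^*(s)\geq sw^\circ-\phi(w^\circ)$, with equality at $s_0$. Hence

$$
G(s)-G(s_0)\leq(s-s_0)(w-w^\circ)\leq2^{-j}|s-s_0|.
$$

By concavity, as $s$ moves from $s_0$ to $s_1$, $G$ is non-decreasing and rises at a rate of at most $2^{-j}$. For $0<t<|G(s_0)|$, it crosses the whole of $[-t,0]$. The set $\{s\in[-1,1]:|y-\ell_s(w)|\leq t\}$ therefore has length at least $2^jt$ for all sufficiently small $t$.

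Define $\Lambda(w,y)\equiv\sup\{2^j:(w,y)\in F_j\}$, with $\Lambda=0$ if there is no such $j$. Fatou's lemma, Tonelli's theorem and Equation (A.8) give

$$
\int\Lambda\,\mathrm d\mu\leq\liminf_{t\downarrow0}\frac1t\int_{-1}^1\mu\{|y-\ell_s(w)|\leq t\}\,\mathrm ds\leq4c.
$$

Since $\sum_j2^j\,1((w,y)\in F_j)\leq2\Lambda(w,y)$, the result follows. ∎

## References

Armstrong, T. B. and S. Shen (2023): "Inference on optimal treatment assignments," *Japanese Economic Review*, 74.

Balch, M. S., R. Martin and S. Ferson (2019): "Satellite conjunction analysis and the false confidence theorem," *Proceedings of the Royal Society A*, 475.

Bárány, I. and D. G. Larman (1988): "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, 35.

Berger, R. L. (1982): "Multiparameter hypothesis testing and acceptance sampling," *Technometrics*, 24.

Boucheron, S., O. Bousquet and G. Lugosi (2005): "Theory of classification: a survey of some recent advances," *ESAIM: Probability and Statistics*, 9.

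El-Yaniv, R. and Y. Wiener (2010): "On the foundations of noise-free selective classification," *Journal of Machine Learning Research*, 11.

Gelbhart, R. and R. El-Yaniv (2019): "The relationship between agnostic selective classification, active learning and the disagreement coefficient," *Journal of Machine Learning Research*, 20.

Jin, Y. and N. Egami (2026): "Conformal policy learning with distribution-free safety guarantees," arXiv:2609.17296.

Kitagawa, T., S. Lee and C. Qiu (2022): "Treatment choice with nonlinear regret," arXiv:2205.08586.

Kitagawa, T., H. Lopez and J. Rowley (2022): "Stochastic treatment choice with empirical welfare updating," arXiv:2211.01537.

Kitagawa, T. and A. Tetenov (2018): "Who should be treated? Empirical welfare maximization methods for treatment choice," *Econometrica*, 86.

Kur, G., Y. Dagan and A. Rakhlin (2019): "Optimality of maximum likelihood for log-concave density estimation and bounded convex regression," arXiv:1903.05315.

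Manski, C. F. (2004): "Statistical treatment rules for heterogeneous populations," *Econometrica*, 72.

Müller, M. M., H. W. J. Reeve, T. I. Cannings and R. J. Samworth (2025): "Isotonic subgroup selection," *Journal of the Royal Statistical Society, Series B*, 87.

Rai, Y. (2019): "Statistical inference for treatment assignment policies," working paper.

Reeve, H. W. J., T. I. Cannings and R. J. Samworth (2023): "Optimal subgroup selection," *Annals of Statistics*, 51.

Sawarni, A., J. Jin, J. Whitehouse and V. Syrgkanis (2025): "Policy learning with abstention," arXiv:2510.19672.

Wiener, Y. and R. El-Yaniv (2015): "Agnostic pointwise-competitive selective classification," *Journal of Artificial Intelligence Research*, 52.
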